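# A Duality Proof of the Condition-Number Estimates for a Spectral Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two condition-number estimates of Berggren and Glowinski for their spectral preconditioner. The setting is final-time control of a linear evolution equation governed by a symmetric, coercive operator with compact resolvent. Both estimates, with their original hypotheses and constants, follow from one energy relation for the adjoint equation. No function is expanded in eigenfunctions. The same argument applies to the Galerkin approximation with backward-Euler time stepping.

## 1 Introduction

Steering a parabolic system close to a given final state leads, after Tikhonov regularization, to a linear equation that may be badly conditioned. Berggren and Glowinski [1] precondition this equation by retaining the components of the final state along the first $p$ eigenfunctions of the elliptic operator. Their main result [1, Theorem 3.1] consists of two bounds on the resulting condition number. One allows the control to act in the dual of the energy space, and the other concerns controls acting in the state space.

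The proof in [1] expands the state and the forcing term in eigenfunctions and expresses the relevant norms as series. It then truncates the series, estimates each mode, and passes to the limit, once for each bound. We know of no other published proof of the theorem. The textbook energy estimate for the state equation would give the first bound through Young's inequality, but the second bound would need a separate argument, such as the variation-of-constants formula.

We work instead with the adjoint equation, which has no forcing term. The constants of both bounds can then be read off from the single relation (3.6) below, and the control enters only in one final application of the Cauchy–Schwarz inequality.

The ingredients are classical. Duality between control and observation is found in [4], [7], and its numerical use is reviewed in [2]. It also underlies the gradient calculation in [1]. Energy identities are a standard means of proving admissibility of control operators [8], and the decay of high frequencies is a basic tool in [6]. Our contribution is to combine these ideas into a proof of the estimates of [1].

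In Section 2 we reduce the condition number to the norm of one operator. Section 3 proves the main theorem and its discrete counterpart. Section 4 gives examples in which the bounds are attained. An appendix gives a short proof of the convergence theorem in the appendix of [1].

## 2 Preconditioning an Abstract Normal Equation

Let $\mathscr U$ and $H$ be real Hilbert spaces and let $\Lambda\in\mathscr L(\mathscr U,H)$. Let $N\in\mathscr L(\mathscr U)$ be selfadjoint, with $(Nv,v)\ge\nu\|v\|^2$ for some $\nu>0$. For $z\in H$, the regularized normal equation is

$$(N+\Lambda^*\Lambda)u=\Lambda^*z. \tag{2.1}$$

Suppose that $\Lambda^*\Lambda=\Lambda_1^*\Lambda_1+\Lambda_2^*\Lambda_2$ with $\Lambda_i\in\mathscr L(\mathscr U,H)$. This holds in particular when $\Lambda_i=P_i\Lambda$ for complementary orthogonal projections $P_1,P_2$ on $H$. The preconditioner is $C=N+\Lambda_1^*\Lambda_1$.

The operator $G=C^{-1}(N+\Lambda^*\Lambda)$ is selfadjoint and positive definite in the inner product $(v,Cw)$. Its condition number $\kappa_C=\|G\|_C\|G^{-1}\|_C$ is therefore $\sup R/\inf R$, where $R$ is the Rayleigh quotient

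$$R(v)=\frac{(v,(N+\Lambda^*\Lambda)v)}{(v,Cv)}=1+\frac{\|\Lambda_2v\|^2}{(v,Cv)},\qquad v\ne0. \tag{2.2}$$

Since $(v,Cv)\ge\nu\|v\|^2$, we have $1\le R\le 1+\|\Lambda_2\|^2/\nu$. This proves the bound of [1, Theorem 2.1], by essentially the reasoning used there:

$$\kappa_C\le 1+\frac1\nu\|\Lambda_2\|^2. \tag{2.3}$$

## 3 Application to Parabolic Control

### 3.1 The Control Problem

Let $V\subset H\subset V'$ be real, separable Hilbert spaces with continuous, dense embeddings. The duality pairing $\langle\cdot,\cdot\rangle$ extends the inner product $(\cdot,\cdot)$ of $H$, and we identify $H'$ with $H$. Let $a$ be a continuous, coercive bilinear form on $V$, and put $\langle Aw,\zeta\rangle=a(w,\zeta)$. We use the norm $\|w\|_V=a(w,w)^{1/2}$ on $V$ and the dual norm on $V'$, in agreement with [1, (3.7)].

We recall the usual framework for weak solutions [3, Chapter XVIII], which is also the one used in [1] to define the problem. The space

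$$Y=\{y\in L^2(0,T;V): y'\in L^2(0,T;V')\}$$

embeds continuously in $\mathscr C([0,T];H)$. For $y,\varphi\in Y$, the function $t\mapsto(y(t),\varphi(t))$ is absolutely continuous and obeys the product rule

$$\frac{d}{dt}(y,\varphi)=\langle y',\varphi\rangle+\langle\varphi',y\rangle. \tag{3.1}$$

For $f\in L^2(0,T;V')$ and $y_0\in H$, the problem $y'+Ay=f$, $y(0)=y_0$, has a unique solution in $Y$, depending continuously on the data.

Now let $\mathscr W$ be a Hilbert space and $\mathscr U=L^2(0,T;\mathscr W)$, where $0<T<\infty$. Let $t\mapsto B(t)\in\mathscr L(\mathscr W,V')$ be measurable and essentially bounded. The forward map is $\Lambda v=y(T)$, where

$$y'+Ay=Bv\quad\text{in }(0,T),\qquad y(0)=0. \tag{3.2}$$

Given $\epsilon>0$ and $y_T\in H$, the control problem is to minimize $\frac\epsilon2\|v\|_{\mathscr U}^2+\frac12\|\Lambda v-y_T\|_H^2$. Its normal equation is (2.1) with $N=\epsilon I$, $\nu=\epsilon$ and $z=y_T$.

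### 3.2 The Condition-Number Estimates

Assume further that $a$ is symmetric and that $V$ is compactly embedded in $H$. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, with $H$-orthonormal eigenvectors $z_k$. Fix $p<\dim H$ and define, on $V'$,

$$P_1f=\sum_{k=1}^p\langle f,z_k\rangle z_k,\qquad P_2=I-P_1 .$$

On $H$ these are complementary orthogonal projections. The spectral preconditioner is $C=\epsilon I+\Lambda_1^*\Lambda_1$, where $\Lambda_i=P_i\Lambda$. About the rest of the spectrum we need only the variational characterization of $\lambda_{p+1}$:

$$\|w\|_V^2\ge\lambda_{p+1}\|w\|_H^2\qquad\text{for } w\in V \text{ with } P_1w=0. \tag{3.3}$$

**Theorem 3.1** ([1, Theorem 3.1]) *Under the assumptions of Sections 3.1 and 3.2,*

$$\kappa_C\le1+\frac1{2\epsilon}\,\operatorname*{ess\,sup}_{0<t<T}\|P_2B(t)\|^2_{\mathscr L(\mathscr W,V')}. \tag{3.4}$$

*If, in addition, $B(t)\in\mathscr L(\mathscr W,H)$ for almost every $t$, then*

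$$\kappa_C\le1+\frac{1-e^{-2\lambda_{p+1}T}}{2\epsilon\lambda_{p+1}}\,\operatorname*{ess\,sup}_{0<t<T}\|P_2B(t)\|^2_{\mathscr L(\mathscr W,H)}. \tag{3.5}$$

PROOF: Write $\lambda=\lambda_{p+1}$. The two claims read $\kappa_C\le1+c_Xb_X^2/\epsilon$ for $X=V$ and $X=H$, where

$$c_V=\frac12,\qquad c_H=\int_0^Te^{-2\lambda s}\,ds,\qquad b_X=\operatorname*{ess\,sup}_{0<t<T}\|P_2B(t)\|_{\mathscr L(\mathscr W,X')}.$$

We may assume that $b_X$ is finite.

Let $z\in H$ with $P_1z=0$, and let $\varphi\in Y$ solve the adjoint problem $\varphi'=A\varphi$, $\varphi(T)=z$. For $k\le p$, the function $(\varphi,z_k)$ has derivative $\lambda_k(\varphi,z_k)$ and vanishes at $T$. Hence $P_1\varphi=0$ on $[0,T]$, and (3.1) and (3.3) give

$$\frac{d}{dt}\|\varphi\|_H^2=2\|\varphi\|_V^2\ge2\lambda\|\varphi\|_H^2. \tag{3.6}$$

Integrating the equality gives $2\int_0^T\|\varphi\|_V^2\,dt\le\|z\|_H^2$. The inequality shows that $e^{-2\lambda t}\|\varphi(t)\|_H^2$ is nondecreasing, so $\|\varphi(t)\|_H^2\le e^{-2\lambda(T-t)}\|z\|_H^2$. Thus $\int_0^T\|\varphi\|_X^2\,dt\le c_X\|z\|_H^2$ for both choices of $X$.

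If $y$ solves (3.2), then (3.1) gives $\frac{d}{dt}(y,\varphi)=\langle Bv,\varphi\rangle$, which equals $\langle P_2Bv,\varphi\rangle$ because $P_1\varphi=0$. By the Cauchy–Schwarz inequality,

$$(\Lambda v,z)=\int_0^T\langle P_2Bv,\varphi\rangle\,dt\le b_X\sqrt{c_X}\,\|v\|_{\mathscr U}\|z\|_H. \tag{3.7}$$

Taking $z=\Lambda_2v$ gives $\|\Lambda_2\|^2\le c_Xb_X^2$, and (2.3) completes the proof. □

**Remark 3.1** Nothing essential is concealed in the product rule (3.1). By density, it suffices to prove (3.7) when $z$ is a finite combination of the $z_k$ with $k>p$. Then $\varphi$ solves an ordinary differential equation in a finite-dimensional space, and both uses of (3.1) reduce to the product rule for scalar functions.

**Remark 3.2** Symmetry and compactness serve only to supply the projection $P_1$. Without them, let $z_1,\dots,z_p$ be an $H$-orthonormal basis of any finite-dimensional subspace $E\subset V$ with $AE\subset E$, and let $\lambda_{p+1}$ denote any positive constant for which (3.3) holds. Take $\varphi'=A^*\varphi$ as the adjoint equation, where $\langle A^*\varphi,w\rangle=a(w,\varphi)$. The equations $\frac d{dt}(\varphi,z_k)=(\varphi,Az_k)$, $k\le p$, form a homogeneous linear system with zero data at $T$, so again $P_1\varphi=0$. The rest of the proof is unchanged, and (3.4) and (3.5) remain true.

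### 3.3 The Finite-dimensional Case

Keep the assumptions of Theorem 3.1. Let $V^h\subset V$ and $\mathscr W^h\subset\mathscr W$ be finite dimensional, let $\Delta t=T/M$, and let $B_n\in\mathscr L(\mathscr W^h,V')$ for $n=1,\dots,M$. A control is now a sequence $v=(v_1,\dots,v_M)$ in $\mathscr W^h$, with $\|v\|^2=\Delta t\sum_n\|v_n\|^2$. The forward map is $\Lambda_hv=y_M$, where $y_0=0$ and $y_n\in V^h$ satisfies

$$(y_n-y_{n-1},\zeta)+\Delta t\,a(y_n,\zeta)=\Delta t\,\langle B_nv_n,\zeta\rangle\qquad\forall\zeta\in V^h. \tag{3.8}$$

Let $(\lambda_k^h,z_k^h)$ be the $H$-orthonormal eigenpairs of $a$ on $V^h$, in nondecreasing order. Fix $p<\dim V^h$. Define $P_1^hf$ and $P_2^hf$ by summing $\langle f,z_k^h\rangle z_k^h$ over $k\le p$ and $k>p$, respectively, and put $C_h=\epsilon I+\Lambda_h^*P_1^h\Lambda_h$. With $\lambda=\lambda_{p+1}^h$, set

$$c_V^h=\frac12,\qquad c_H^h=\Delta t\sum_{j=1}^M(1+\lambda\Delta t)^{-2j}=\frac{1-(1+\lambda\Delta t)^{-2M}}{2\lambda+\lambda^2\Delta t}\le\frac{1-e^{-2\lambda T}}{2\lambda+\lambda^2\Delta t}. \tag{3.9}$$

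**Theorem 3.2** *For the scheme (3.8), and for both $X=V$ and $X=H$,*

$$\kappa_{C_h}\le1+\frac{c_X^h}{\epsilon}\max_{1\le n\le M}\|P_2^hB_n\|^2_{\mathscr L(\mathscr W^h,X')}.$$

PROOF: Fix $v$ and put $\varphi_{M+1}=z=P_2^hy_M$. For $n=M,\dots,1$, define $\varphi_n\in V^h$ by

$$(\varphi_n,\zeta)+\Delta t\,a(\zeta,\varphi_n)=(\varphi_{n+1},\zeta)\qquad\forall\zeta\in V^h. \tag{3.10}$$

The choices $\zeta=z_k^h$, $k\le p$, show that $P_1^h\varphi_n=0$. Hence $\|\varphi_n\|_V^2\ge\lambda\|\varphi_n\|_H^2$. The choice $\zeta=\varphi_n$ gives

$$\|\varphi_n\|_H^2+\Delta t\|\varphi_n\|_V^2\le\|\varphi_n\|_H\|\varphi_{n+1}\|_H,$$

and therefore

$$2\Delta t\|\varphi_n\|_V^2\le\|\varphi_{n+1}\|_H^2-\|\varphi_n\|_H^2,\qquad(1+\lambda\Delta t)\|\varphi_n\|_H\le\|\varphi_{n+1}\|_H .$$

Summing the first inequality and iterating the second, we get $\Delta t\sum_{n=1}^M\|\varphi_n\|_X^2\le c_X^h\|z\|_H^2$.

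Next, (3.8) with $\zeta=\varphi_n$ and (3.10) with $\zeta=y_n$ give $(y_n,\varphi_{n+1})-(y_{n-1},\varphi_n)=\Delta t\langle B_nv_n,\varphi_n\rangle$. Summing over $n$,

$$\|z\|_H^2=\Delta t\sum_{n=1}^M\langle P_2^hB_nv_n,\varphi_n\rangle\le\sqrt{c_X^h}\,\max_n\|P_2^hB_n\|_{\mathscr L(\mathscr W^h,X')}\,\|v\|\,\|z\|_H .$$

This bounds $\|P_2^h\Lambda_h\|$, and (2.3) applies. □

**Remark 3.3** The case $X=H$ is the estimate of [1, Section 3.4], with the geometric sum of [1, (3.34)] evaluated exactly. The denominator appears there as $2\lambda+\Delta t$, which we take to be a misprint for the one in (3.9). That version follows from ours when $\lambda\ge1$. The case $X=V$ is not treated in the discrete analysis of [1].

## 4 Examples of Equality

In the setting of Theorem 3.1, let $p\ge1$, take $\mathscr W=X'$, and let $B$ be the inclusion of $X'$ in $V'$. Since $P_2$ is a nonzero orthogonal projection on $X'$, we have $b_X=1$. Put

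$$v_k(t)=e^{-\lambda_k(T-t)}z_k,\qquad g_k=\frac{1-e^{-2\lambda_kT}}{2\lambda_k}.$$

Then $\Lambda v_k=g_kz_k$ and $\|v_k\|_{\mathscr U}^2=g_k\|z_k\|_{X'}^2$. By (2.2),

$$R(v_1)=1,\qquad R(v_k)=1+\frac{g_k}{\epsilon\|z_k\|_{X'}^2}\quad(k>p).$$

For $X=H$, the choice $k=p+1$ gives equality in (3.5). For $X=V$ we have $\|z_k\|_{V'}^2=1/\lambda_k$. If $H$ is infinite dimensional, letting $k\to\infty$ gives equality in (3.4).

In the latter example $\kappa_C=1+1/(2\epsilon)$ for every $p\ge1$. The observation in [1] that $\kappa_C$ tends to one as $p\to\infty$ therefore requires some condition on $B$. By (3.5), it is enough that $B$ be essentially bounded in $\mathscr L(\mathscr W,H)$. By (3.4), it is also enough that $B$ be time independent and compact from $\mathscr W$ to $V'$, since $P_2\to0$ strongly on $V'$.

## 5 Summary and Conclusions

An adjoint state that is orthogonal to the first $p$ eigenfunctions at the final time is orthogonal to them at all times. Its energy relation (3.6) contains both constants of Theorem 3.1: the total dissipation gives $1/2$, and the decay rate gives $(1-e^{-2\lambda_{p+1}T})/(2\lambda_{p+1})$. Duality transfers these bounds to the neglected part of the forward map.

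The series representations, the mode-by-mode estimates and the truncation of the original proof are thus unnecessary. The argument does not use completeness of the eigenfunctions, which is why it extends to nonsymmetric operators with a finite-dimensional invariant subspace. In that extension we make no claim about the cost of applying the preconditioner.

## Appendix

### Convergence of Approximate Normal Equations

Theorem A.1 of [1] is proved there through three lemmas, using uniform boundedness and weak compactness. The classical principle that stability and consistency imply convergence [5] gives it directly.

In the setting of Section 2, let $\mathscr U_m\subset\mathscr U$ and $H_m\subset H$ be closed subspaces, and assume that every element of $\mathscr U$ is the limit of a sequence $v_m\in\mathscr U_m$. Let $\Lambda_m\in\mathscr L(\mathscr U_m,H_m)$. Let $N_m\in\mathscr L(\mathscr U_m)$ be selfadjoint, with $(N_mv,v)\ge\nu\|v\|^2$ for a fixed $\nu>0$. Given data $z_m\in H_m$, let $u_m\in\mathscr U_m$ solve

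$$(N_m+\Lambda_m^*\Lambda_m)u_m=\Lambda_m^*z_m .$$

**Theorem A.1** *Assume that $z_m\to z$, and that*

$$\Lambda_mv_m\to\Lambda v,\qquad N_mv_m\to Nv,\qquad\Lambda_m^*w_m\to\Lambda^*w$$

*whenever $v_m\in\mathscr U_m$ converges to $v$ and $w_m\in H_m$ converges to $w$. Then $u_m$ converges to the solution $u$ of (2.1), and $\Lambda_mu_m\to\Lambda u$.*

PROOF: Choose $v_m\in\mathscr U_m$ with $v_m\to u$. Since $N_m+\Lambda_m^*\Lambda_m$ is coercive with constant $\nu$,

$$\nu\|u_m-v_m\|\le\|\Lambda_m^*z_m-N_mv_m-\Lambda_m^*\Lambda_mv_m\|\longrightarrow\|\Lambda^*z-Nu-\Lambda^*\Lambda u\|=0 .$$

Hence $u_m\to u$, and the assumption on $\Lambda_m$ gives $\Lambda_mu_m\to\Lambda u$. □
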